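# Perturbation Analysis of Semidefinite Programs without the Slater Condition: Sharp Hölder Bounds and an Asymptotic Rank Criterion

Claude

*Autonomous unpublished manuscript*

We study the optimal value of a semidefinite program (SDP) when all of its data are perturbed. For a strictly feasible primal problem, Sekiguchi and Waki proved continuity under perturbations that keep the dual feasible, move its minimal face continuously and preserve the rank of the constraints on that face. We remove strict feasibility in two ways. First, we replace it by a weaker assumption, a second rank condition. A finite optimal value then changes by $O(\varepsilon^{2^{-\sigma_1-\sigma_2}})$ under a perturbation of size $\varepsilon$, where $\sigma_1,\sigma_2$ are the singularity degrees of two successive facial reductions. This exponent is optimal for every pair $(\sigma_1,\sigma_2)$. Second, we attach one integer, the asymptotic rank, to each SDP with linearly independent constraints. If a small perturbation does not increase it, then feasibility is preserved, and the minimal face and the finite optimal values change by $O(\varepsilon)$. Both results allow positive duality gaps and unattained optimal values.

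**Keywords:** Semidefinite programming, sensitivity, facial reduction, singularity degree, integral dependence

2020 Mathematics Subject Classification: 90C31, 90C22, 13B22, 14P10

## 1. Introduction

### 1.1. A doubly singular SDP and its perturbations

An SDP and its dual are determined by data $d=(A_0,\dots,A_m,b)$, where $A_k\in\mathbb S^n$ and $b\in\mathbb R^m$:

$$\sup_{y}\{b^Ty : Z=A_0-\mathcal A^*y\in\mathbb S^n_+\},\tag{P}$$

$$\inf_X\{A_0\bullet X:\mathcal AX=b,\ X\in\mathbb S^n_+\}.\tag{D}$$

Here $A\bullet X=\operatorname{tr}(AX)$, $\mathcal AX=(A_k\bullet X)_{k=1}^m$ and $\mathcal A^*y=\sum_ky_kA_k$. We write $v(d)\in[-\infty,+\infty]$ for the optimal value of (D). All norms are Euclidean.

A *perturbation* is a family $d(t)$, $t\ge0$, with $d(0)=d$ and $\varepsilon(t):=\|d(t)-d\|\to0$ as $t\to0$. The problems with data $d(t)$ are $(P_t)$ and $(D_t)$, and $v(t):=v(d(t))$.

Consider the following problem in $\mathbb S^3$:

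$$\inf\{X_{33}: X_{11}=0,\ 2X_{12}+X_{33}=1,\ X\in\mathbb S^3_+\}.\tag{1}$$

Its optimal value is $1$, that of its primal is $0$, and neither problem is strictly feasible. We perturb the second equation in two ways.

- With $2X_{12}+(1+t)X_{33}=1$, we get $v(t)=1/(1+t)$.
- With $2X_{12}+X_{33}+tX_{22}=1$, we get $v(t)=0$ for all $t>0$.

In both cases the problem stays feasible, its minimal face is fixed, and the constraints have rank one on that face. These three properties therefore do not decide continuity once strict feasibility fails on both sides.

### 1.2. Contribution and literature

A *frame* is a matrix $R\in\mathbb R^{n\times r}$ with orthonormal columns. It defines the face $F(R)=\{RYR^T:Y\in\mathbb S^r_+\}$ of $\mathbb S^n_+$. The main theorem of Sekiguchi and Waki [14, Theorem 3.9] uses the following assumptions.

*Condition 1.* For all sufficiently small $t\ge 0$:

1. $(D_t)$ is feasible;
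2. the minimal face of $(D_t)$ is $F(R(t))$, for frames with $R(t)\to R(0)$ as $t\to0$;
3. the span of $R(t)^TA_k(t)R(t)$, $k=1,\dots,m$, has constant dimension.

They prove that $v(t)\to v(0)$ if, in addition, (P) is strictly feasible and $A_1,\dots,A_m$ are linearly independent.

Our first contribution is Theorem 3.2, which has weaker assumptions and a stronger conclusion. It drops linear independence, replaces strict feasibility by finiteness of $v(0)$ and a second rank condition, and gives a Hölder bound. Theorem 3.4 shows that the exponent is optimal, also in the setting of [14].

Our second contribution is Theorem 3.6. For linearly independent $A_1,\dots,A_m$, it replaces strict feasibility and all of Condition 1 by one inequality between integers, $\nu(d(t))\le\nu(d)$. The integer $\nu$ is defined by linear algebra, with no reference to faces or to positive semidefiniteness. The conclusion is a Lipschitz bound at $d$, whatever the singularity degrees are. For feasible (D), the inequality implies Condition 1 (Proposition 4.1). It is thus more restrictive than Condition 1, but it requires no knowledge of the perturbed feasible sets.

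The classical theory under constraint qualifications is presented in [2]. For singular SDPs, Cheung and Wolkowicz [4] relate perturbations of $A_0$ to the singularity degree. Tsuchiya, Lourenço, Muramatsu and Okuno [17] study regularizing shifts of problems that are singular on both sides. Both works keep $A_1,\dots,A_m$ fixed. Our proof of Theorem 3.2 combines the pseudoinverse argument of [14], Sturm's error bound [15], and the idea of reducing both sides in succession, due to Lourenço, Muramatsu and Tsuchiya [10].

Algebraic degrees of generic SDPs are studied in [12]. Jiang, Kohn and Winter [7] relate non-maximal maximum likelihood degree to non-closed projections of $\mathbb S^n_+$. Theorem 3.6 is of a different kind, since it compares SDPs that may all be singular. Its method comes from equisingularity theory. Lemma 3.8 is an analogue of Teissier's idealistic Bertini theorem, and Lemma 3.9 is an instance of his principle of specialization of integral dependence [16]. See [6, 13] for general forms of that principle. We prove both lemmas directly. We know of no earlier use of this method in the sensitivity analysis of SDPs.

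Section 2 collects known facts. Section 3 contains the main results. Section 4 discusses minimal faces and examples, and Appendix A proves the optimality of the exponent.

## 2. Preliminaries on minimal faces, multiplicities and semialgebraic sets

Let $M\subset\mathbb S^n$ be an affine space that meets $\mathbb S^n_+$. Its *minimal face* is the smallest face of $\mathbb S^n_+$ containing $M\cap\mathbb S^n_+$. A step of facial reduction [3] replaces a face $F$ by $F\cap\{W\}^\perp$, where $W$ lies in the dual cone $F^*$ and is orthogonal to every element of $M$. The *singularity degree* of $M$ is the least number of steps leading from $\mathbb S^n_+$ to the minimal face.

**Lemma 2.1.**

- (F1) [5] *The minimal face is $F(R)$, where $\operatorname{Im}R$ is the range of any element of maximal rank in $M\cap\mathbb S^n_+$. In particular, $RYR^T\in M$ for some $Y\succ0$.*
- (F2) [15], [5, Theorem 4.5.1] *Let $\sigma$ be the singularity degree of $M$. For each bounded subset of $\mathbb S^n_+$ there is $c$ such that $\operatorname{dist}(X,M\cap\mathbb S^n_+)\le c\operatorname{dist}(X,M)^{2^{-\sigma}}$ on that subset.*
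- (F3) [18] *If $B'\to B$ with $\operatorname{rank}B'=\operatorname{rank}B$, then the pseudoinverses satisfy $\|B'^\dagger-B^\dagger\|=O(\|B'-B\|)$.*
- (F4) [10, Proposition 1] *If (D) is strictly feasible, then (P) has the same optimal value, and attains it when it is finite.*

A graded algebra over a field is *standard* if it is generated by finitely many elements of degree one. The next lemma combines Hilbert's theorem with Noether normalization [11].

**Lemma 2.2.** *Let $\mathcal R=\bigoplus_j\mathcal R_j$ be a standard graded algebra of Krull dimension $N+1$ over an infinite field $k$.*

- (M1) *We have $\dim_k\mathcal R_j=e\,j^N/N!+O(j^{N-1})$ for a positive integer $e$, called the multiplicity.*
- (M2) *The algebra $\mathcal R$ is a finite module over $k[f_0,\dots,f_N]$ for some $f_0,\dots,f_N\in\mathcal R_1$.*
- (M3) *Any such $f_0,\dots,f_N$ are algebraically independent. If $\mathcal R$ is a domain, its fraction field has degree $e$ over $k(f_0,\dots,f_N)$.*

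**Lemma 2.3** ([1, Propositions 2.2.4 and 8.1.13]). *A set defined by a first-order formula over the ordered field $\mathbb R$ is semialgebraic. If $z$ is in the closure of a semialgebraic set $\Sigma$, there is a real analytic curve $z(t)$, $|t|<1$, with $z(0)=z$ and $z(t)\in\Sigma$ for $0<t<1$.*

## 3. Main results

### 3.1. Continuity of feasible points

Let $M(t)\subset\mathbb S^n$ be affine spaces such that $M(0)$ meets $\mathbb S^n_+$. We say that they satisfy the *rank condition* if there are frames $R(t)\to R=R(0)$ such that $F(R)$ is the minimal face of $M(0)$, and the spaces

$$\widehat M(t)=\{Y\in\mathbb S^r:R(t)YR(t)^T\in M(t)\}$$

are nonempty and of constant dimension for small $t\ge0$. For $t>0$ the face $F(R(t))$ need not be minimal.

No rate of convergence of $R(t)$ is assumed. The next lemma shows that a rate follows automatically.

**Lemma 3.1.** *Let $M(t)=\{X:\mathcal B(t)X=q(t)\}$, where $\|\mathcal B(t)-\mathcal B(0)\|+\|q(t)-q(0)\|=O(\eta(t))$ and $\eta(t)\to0$. Assume the rank condition, and put $\omega=\eta^{2^{-\sigma}}$, where $\sigma$ is the singularity degree of $M(0)$. After replacing $R(t)$ by $R(t)U(t)$ for suitable orthogonal matrices $U(t)\to I$, the following hold.*

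1. *$\|R(t)-R\|=O(\omega)$.*
2. *Each $Y\in\widehat M(0)$ is at distance $O(\omega)$ from $\widehat M(t)$.*
3. *Each $X\in M(0)\cap\mathbb S^n_+$ is at distance $O(\omega)$ from $M(t)\cap\mathbb S^n_+$.*

*Proof.* The map $\widehat{\mathcal B}(t)Y=\mathcal B(t)(R(t)YR(t)^T)$ has constant rank, and its image contains $q(t)$. For $Y\in\widehat M(0)$ put

$$Y_t=Y+\widehat{\mathcal B}(t)^\dagger\big(q(t)-\widehat{\mathcal B}(t)Y\big)\in\widehat M(t).$$

By (F3),

$$\|Y_t-Y\|=O(\eta+\|R(t)-R\|).\tag{2}$$

Choose $Y^\circ\succ0$ in $\widehat M(0)$. Then $Y^\circ_t\to Y^\circ$. For small $t$, the matrices $X_t=R(t)Y_t^\circ R(t)^T$ are therefore positive semidefinite, bounded, and at distance $O(\eta)$ from $M(0)$. By (F2) they are at distance $O(\omega)$ from $F(R)$, so $(I-RR^T)X_t=O(\omega)$. Multiplying on the right by $R(t)(Y^\circ_t)^{-1}$ gives

$$(I-RR^T)R(t)=O(\omega).$$

Hence the singular values of $R^TR(t)$ are $1+O(\omega^2)$. In the polar decomposition $R^TR(t)=H(t)U(t)^T$ we then have $H(t)=I+O(\omega^2)$ and $U(t)\to I$. Thus $R(t)U(t)=RH(t)+O(\omega)$, which proves assertion 1. Assertion 2 follows from (2) for the new frames.

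Finally let $X=RYR^T\in M(0)$ with $Y\succeq0$. The least eigenvalue of $Y_t$ is at least $-O(\omega)$, while that of $Y_t^\circ$ has a positive lower bound. So $(1-\lambda)Y_t+\lambda Y_t^\circ\succeq0$ for some $\lambda=O(\omega)$. This proves assertion 3. □

### 3.2. Main results I: Stability under two rank conditions

Under Condition 1, we compress the slack matrices of $(P_t)$ to the minimal face of $(D_t)$:

$$\mathcal S(t)=\{R(t)^T(A_0(t)-\mathcal A(t)^*y)R(t):y\in\mathbb R^m\}\subset\mathbb S^r.$$

If $v(0)$ is finite, then $\mathcal S(0)$ meets $\mathbb S^r_+$ by (F1) and (F4).

*Condition 2.* The value $v(0)$ is finite, and the spaces $\mathcal S(t)$ satisfy the rank condition, with frames of their own.

Let $\sigma_1$ be the singularity degree of $\{X:\mathcal AX=b\}$, and let $\sigma_2$ be that of $\mathcal S(0)$.

**Theorem 3.2.** *Under Conditions 1 and 2,*

$$|v(t)-v(0)|=O\big(\varepsilon(t)^{2^{-\sigma_1-\sigma_2}}\big)\qquad(t\to0).$$

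*Proof.* Put $\eta=\varepsilon^{2^{-\sigma_1}}$ and $\omega=\eta^{2^{-\sigma_2}}$. By Condition 1, the spaces $\{X:\mathcal A(t)X=b(t)\}$ satisfy the rank condition. Replacing $R(t)$ by $R(t)U(t)$ as in Lemma 3.1 turns $\mathcal S(t)$ into $U(t)^T\mathcal S(t)U(t)$, which preserves Condition 2. So we may assume that

$$\widehat A_k(t):=R(t)^TA_k(t)R(t)=\widehat A_k(0)+O(\eta)\qquad(k=0,\dots,m).$$

Since $F(R(t))$ contains the feasible set of $(D_t)$,

$$v(t)=\inf\{\widehat A_0(t)\bullet Y:\widehat{\mathcal A}(t)Y=b(t),\ Y\in\mathbb S^r_+\}.$$

By Lemma 3.1, this problem has feasible points $Y_t=Y_0+O(\eta)$ with $Y_0\succ0$. A slack matrix $S=\widehat A_0(t)-\widehat{\mathcal A}(t)^*y$ satisfies $b(t)^Ty=(\widehat A_0(t)-S)\bullet Y_t$. Hence (F4) gives

$$v(t)=\widehat A_0(t)\bullet Y_t-\mu(t),\qquad\mu(t)=\inf\{S\bullet Y_t:S\in\mathcal S(t)\cap\mathbb S^r_+\}.$$

It remains to prove that $\mu(t)=\mu(0)+O(\omega)$.

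Let $\Pi(t)$ be the orthogonal projection onto $\ker\widehat{\mathcal A}(t)$. Then $\mathcal S(t)=\{S:\Pi(t)S=\Pi(t)\widehat A_0(t)\}$, and $\Pi(t)=\Pi(0)+O(\eta)$ by (F3). So Lemma 3.1 applies to $\mathcal S(t)$. Its third assertion, applied to a minimizer for $\mu(0)$, gives $\mu(t)\le\mu(0)+O(\omega)$.

Because $Y_t\to Y_0\succ0$, this bound shows that $\mu(t)$ has minimizers $S_t$ that stay bounded as $t\to0$. They are at distance $O(\eta)$ from $\mathcal S(0)$. By (F2) they are at distance $O(\omega)$ from $\mathcal S(0)\cap\mathbb S^r_+$. Therefore $\mu(0)\le\mu(t)+O(\omega)$. □

The theorem of [14] is contained in the following special case.

**Corollary 3.3.** *If Condition 1 holds and (P) is strictly feasible, then $|v(t)-v(0)|=O(\varepsilon(t)^{2^{-\sigma_1}})$.*

*Proof.* The value $v(0)$ is finite by weak duality. The space $\mathcal S(0)$ contains a positive definite matrix, so $\sigma_2=0$. By item 3 of Condition 1, $\dim\mathcal S(t)$ is constant. Thus Condition 2 holds with the identity matrix as frame. □

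**Theorem 3.4.** *For all integers $k,\ell\ge0$ there are an SDP with linearly independent $A_1,\dots,A_m$ and a perturbation satisfying Conditions 1 and 2 such that*

$$\sigma_1=k,\qquad\sigma_2=\ell,\qquad\varepsilon(t)=\Theta(t),\qquad|v(t)-v(0)|=(1+o(1))\,t^{2^{-k-\ell}}.$$

*For $\ell=0$, (P) can be chosen strictly feasible.*

The proof is in Appendix A.

### 3.3. Main results II: Stability under the asymptotic rank condition

In this subsection $A_1,\dots,A_m$ are linearly independent, and nothing is assumed about feasibility. Put $N=n(n+1)/2$ and $M_d=\{X\in\mathbb S^n:\mathcal AX=b\}$. The affine space $M_d\times\mathbb R^m$ of pairs $(X,y)$ has dimension $N$. As before, $Z=A_0-\mathcal A^*y$.

**Definition 3.5.** Let $\mathcal W_d$ be the space of polynomial functions on $M_d\times\mathbb R^m$ spanned by the products $\alpha\beta\gamma$, where $\alpha$ is affine in $X$, $\beta$ is affine in $y$, and

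$$\gamma\in\Gamma:=\{1,\ A_0\bullet X\}\cup\{(XZ)_{ij}:1\le i,j\le n\}.$$

Let $\mathcal W_d^j$ be the span of all products of $j$ elements of $\mathcal W_d$. The *asymptotic rank* of $d$ is

$$\nu(d)=\lim_{j\to\infty}\frac{N!\,\dim\mathcal W_d^j}{j^N}.$$

Lemma 3.7 shows that the limit exists and is a positive integer.

We call data $d$ and $d'$ *$\rho$-close* if the following holds, and also holds with $d$ and $d'$ exchanged. For every $X$ feasible in (D) with data $d$, there is $G\in\mathbb R^{n\times n}$ such that $X'=GXG^T$ is feasible in (D) with data $d'$, and

$$\|G-I\|\le\rho,\qquad|A_0'\bullet X'-A_0\bullet X|\le\rho\,(1+|A_0\bullet X|).$$

These bounds do not involve $\|X\|$, so they also control unbounded minimizing sequences.

**Theorem 3.6.** *Let $A_1,\dots,A_m$ be linearly independent. There are $c,\delta>0$, depending on $d$, such that the following hold whenever $\varepsilon:=\|d'-d\|\le\delta$ and $\nu(d')\le\nu(d)$.*

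1. *The data $d$ and $d'$ are $c\varepsilon$-close.*
2. *If $v(d)$ is finite, then $|v(d')-v(d)|\le c\varepsilon$. Otherwise $v(d')=v(d)$.*
3. *Assertion 2 also holds for the optimal value of (P).*

The proof needs four lemmas. The first will reduce the theorem to analytic perturbations. The next two bound the derivative of the Lagrangian along such a perturbation, and the last integrates that bound.

**Lemma 3.7.** *The number $\nu(d)$ is an integer with $1\le\nu(d)\le2^N\binom Nm$. For each $k$, the set of data with linearly independent $A_1,\dots,A_m$ and $\nu\le k$ is semialgebraic.*

*Proof.* Choose affine coordinates $x\in\mathbb R^{N-m}$ on $M_d$ and an indeterminate $T$. The space $\mathcal W_d$ contains $1$ and all $x_i$ and $y_i$. Hence the standard graded domain

$$\mathcal R_d=\bigoplus_j\mathcal W_d^jT^j$$

has fraction field $\mathbb R(x,y,T)$ and dimension $N+1$. By (M1), $\nu(d)$ is its multiplicity. Elements of $\mathcal W_d^j$ have degree at most $2j$ in $x$ and at most $2j$ in $y$, which gives the upper bound.

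A basis of $\mathcal W_d$ embeds $\mathbb C^N$ in a projective space, and the closure of the image has homogeneous coordinate ring $\mathcal R_d\otimes\mathbb C$. Thus $\nu(d)$ is the degree of this closure. Equivalently, it is the number of common complex zeros $(X,y)$, with $\mathcal AX=b$, of $N$ generic elements of $\mathcal W_d\otimes\mathbb C$; see also [8].

Write these elements as linear combinations of the products $\alpha\beta\gamma$ with $\alpha\in\{1,X_{ij}\}$ and $\beta\in\{1,y_i\}$. Then $\nu(d)\le k$ if and only if the set of coefficients giving more than $k$ distinct zeros has empty interior. After separating real and imaginary parts, this is a first-order condition on $d$. □

For the next three lemmas, let $d(t)$ be a nonconstant real analytic curve with $d(0)=d$. Let $p\ge1$ be the order of vanishing of $d(t)-d$ at $0$. Dots denote derivatives in $t$. Let $\mathcal O$ be the ring of convergent real power series in $t$, and let $\mathbb K$ be its fraction field.

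By linear independence, we can solve $\mathcal A(t)X=b(t)$ for $m$ entries of $X$. This parametrizes $M_{d(t)}$ by the remaining entries $x$, and the entries of $X$ become elements of $\mathcal O[x]$. From now on $\alpha\in\{1,x_i\}$, $\beta\in\{1,y_i\}$ and $\gamma\in\Gamma$. Let

$$\mathcal R_{\mathcal O}\subset\mathcal O[x,y,T],\qquad\mathcal R_{\mathbb K}\subset\mathbb K[x,y,T]$$

be the algebras over $\mathcal O$ and over $\mathbb K$ generated by all $\alpha\beta\gamma T$. Their fraction field is $\mathbb F=\mathbb K(x,y,T)$. The derivative of the Lagrangian with respect to the parameter is

$$h=\dot A_0\bullet X-y^T(\dot{\mathcal A}X-\dot b)\ \in\ t^{p-1}\mathcal O[x,y].$$

**Lemma 3.8.** *Each element $\alpha\beta hT$ is integral over $\mathcal R_{\mathbb K}$.*

*Proof.* The integral closure of $\mathcal R_{\mathbb K}$ in $\mathbb F$ is a normal Noetherian domain. It is therefore the intersection of the discrete valuation rings of $\mathbb F$ that contain $\mathcal R_{\mathbb K}$. Fix one of these rings.

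In characteristic zero, Cohen's structure theorem [11, §28] identifies its completion with a power series ring $\mathbb K'[[s]]$, where the field $\mathbb K'$ can be chosen to contain $\mathbb K$. Extend the derivation $d/dt$ from $\mathbb K$ to $\mathbb K'$, and then coefficientwise to $\mathbb K'((s))$. The resulting derivation $\partial$ satisfies $\operatorname{ord}\partial f\ge\operatorname{ord}f$, where $\operatorname{ord}$ is the order in $s$.

We can write $X=Q\Lambda Q^T$ with $Q\in GL_n(\mathbb K'[[s]])$ and $\Lambda$ diagonal. Indeed, if no diagonal entry has minimal order, adding a suitable row and column to another produces one that does. We use that entry as a pivot for symmetric elimination and repeat.

Let $E$ be diagonal, with $E_{ii}=\partial\Lambda_{ii}/\Lambda_{ii}$ if $\Lambda_{ii}\ne0$ and $E_{ii}=0$ otherwise. The matrix

$$g=(\partial Q)Q^{-1}+\tfrac12QEQ^{-1}$$

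has entries in $\mathbb K'[[s]]$, and $\partial X=gX+Xg^T$.

Applying $\partial$ to $\mathcal AX=b$ gives $\dot{\mathcal A}X-\dot b=-\mathcal A\,\partial X$. Consequently

$$h=\partial(A_0\bullet X)-Z\bullet\partial X=\partial(A_0\bullet X)-2\operatorname{tr}(gXZ).$$

So $\operatorname{ord}h\ge\min_{\gamma\in\Gamma}\operatorname{ord}\gamma$, and

$$\operatorname{ord}(\alpha\beta hT)\ge\min_{\gamma\in\Gamma}\operatorname{ord}(\alpha\beta\gamma T)\ge0.\qquad\square$$

The integral equations given by Lemma 3.8 may have coefficients with poles at $t=0$. The assumption on $\nu$ removes these poles.

**Lemma 3.9.** *Suppose that $\nu(d(t))\le\nu(d)$ for all small $t>0$. Then there are $c,\delta>0$ such that*

$$|h|\le c\,t^{p-1}\big(1+|A_0(t)\bullet X|+\|X(A_0(t)-\mathcal A(t)^*y)\|\big)\tag{3}$$

*for all $t\in[0,\delta]$, $X\in M_{d(t)}$ and $y\in\mathbb R^m$.*

*Proof.* Put $\nu=\nu(d)$, and let $\nu'$ be the multiplicity of $\mathcal R_{\mathbb K}$. The dimension of the $j$th graded piece of $\mathcal R_{\mathbb K}$ is the rank over $\mathbb K$ of the coefficient matrix of the $j$-fold products of generators. All these matrices are analytic on one interval around $0$. Outside a countable set of $t$, their ranks over $\mathbb K$ equal $\dim\mathcal W^j_{d(t)}$ for every $j$. Hence $\nu'\le\nu$.

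*Step 1: a common Noether normalization.* Each graded piece of $\mathcal R_{\mathcal O}$ is finitely generated and torsion-free over the discrete valuation ring $\mathcal O$, hence free. So $\mathcal R_{\mathcal O}/t\mathcal R_{\mathcal O}$ has the same Hilbert function as $\mathcal R_{\mathbb K}$, and has dimension $N+1$. By (M2), it is finite over the subalgebra generated by the classes of some $f_0,\dots,f_N\in\mathcal R_{\mathcal O}$ of degree one. Nakayama's lemma, applied in each degree, shows that $\mathcal R_{\mathcal O}$ is finite over $\mathcal O[f]=\mathcal O[f_0,\dots,f_N]$.

Let a bar denote the substitution $t=0$ in $\mathcal O[x,y,T]$. It maps $\mathcal R_{\mathcal O}$ onto $\mathcal R_d$. Thus $\mathcal R_{\mathbb K}$ is finite over $\mathbb K[f]$, and $\mathcal R_d$ is finite over $\mathbb R[\bar f]$. By (M3), the $f_i$ are algebraically independent over $\mathbb K$, the $\bar f_i$ are algebraically independent over $\mathbb R$, and

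$$[\mathbb F:\mathbb K(f)]=\nu',\qquad[\mathbb R(x,y,T):\mathbb R(\bar f)]=\nu.$$

*Step 2: a basis of $\mathbb F$.* Choose $e_1,\dots,e_\nu\in\mathcal R_{\mathcal O}$ such that $\bar e_1,\dots,\bar e_\nu$ are linearly independent over $\mathbb R(\bar f)$. Let $\operatorname{val}$ be the valuation of $\mathbb F$ that assigns to a polynomial in $x,y,T$ the least order in $t$ of its coefficients. Since the $\bar f_i$ are algebraically independent,

$$\{a\in\mathbb K[f]:\operatorname{val}a\ge0\}=\mathcal O[f].\tag{4}$$

Moreover, for $a_1,\dots,a_\nu\in\mathbb K(f)$ not all zero,

$$\operatorname{val}\sum_ia_ie_i=\min_i\operatorname{val}a_i.\tag{5}$$

To see this, clear denominators and multiply by a power of $t$, so that all $a_i$ lie in $\mathcal O[f]$ and the minimum is $0$. Then $\sum_i\bar a_i\bar e_i\neq0$, as required.

By (5), the $e_i$ are linearly independent over $\mathbb K(f)$. Since $\nu'\le\nu$, they form a basis of $\mathbb F$ over $\mathbb K(f)$.

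*Step 3: an equation without poles.* Let $\psi=t^{1-p}\alpha\beta hT\in\mathcal O[x,y,T]$. We have $\operatorname{val}(\psi e_j)\ge0$ for every $j$. By (5), the matrix of multiplication by $\psi$ in the basis $(e_i)$ has entries of nonnegative valuation. The same is then true of the coefficients of its characteristic polynomial.

That polynomial is a power of the minimal polynomial of $\psi$. By Lemma 3.8, $\psi$ is integral over the integrally closed ring $\mathbb K[f]$, so the coefficients lie in $\mathbb K[f]$. By (4) they lie in $\mathcal O[f]$. We obtain

$$\psi^\nu+a_1(f)\psi^{\nu-1}+\dots+a_\nu(f)=0,\qquad a_i\in\mathcal O[f].$$

Keeping only the terms of degree $\nu$ in $T$, we may take $a_i$ homogeneous of degree $i$.

Now set $T=1$ and evaluate at small $t\ge0$ and arbitrary real $(x,y)$. The usual bound on the roots of a monic polynomial gives

$$|\psi|\le2\max_i|a_i(f)|^{1/i}\le c\,\max|\alpha|\,\max|\beta|\,\max|\gamma|,$$

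with $c$ independent of $(t,x,y)$ and of the finitely many choices of $\psi$. At each point, use the $\psi$ whose factors $\alpha,\beta$ attain these maxima, which are at least $1$. Cancelling them gives (3). □

**Lemma 3.10.** *If (3) holds, then there is $c'$ such that $d$ and $d(t)$ are $c'\|d(t)-d\|$-close for all small $t>0$.*

*Proof.* Fix a small $t>0$ and put $\kappa=ct^{p-1}$. Let $s\in[0,t]$ and $X\in M_{d(s)}$, and evaluate all data at $s$. Replace $y$ by $y/\xi$ in (3) and multiply by $|\xi|$. This gives

$$|\xi\dot A_0\bullet X-y^T(\dot{\mathcal A}X-\dot b)|\le\kappa\big(|\xi|(1+|A_0\bullet X|)+\|X(\xi A_0-\mathcal A^*y)\|\big)$$

for $\xi\neq0$, and by continuity for $\xi=0$. By the Hahn–Banach theorem, the linear form in $(\xi,y)$ on the left equals

$$a\xi-2\operatorname{tr}\big(gX(\xi A_0-\mathcal A^*y)\big)$$

for some $a\in\mathbb R$ and $g\in\mathbb R^{n\times n}$ with $|a|\le\kappa(1+|A_0\bullet X|)$ and $\|g\|\le\kappa$. Put $H=gX+Xg^T$. Comparing the coefficients of $y$ and $\xi$ yields

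$$\mathcal AH+\dot{\mathcal A}X=\dot b,\qquad|A_0\bullet H+\dot A_0\bullet X|\le\kappa(1+|A_0\bullet X|).\tag{6}$$

Since $g$ need not depend continuously on $(s,X)$, we integrate (6) by polygons. Let $X_0$ be feasible in (D). For an integer $J\ge1$, put $\Delta=t/J$, $s_j=j\Delta$ and $G_0=I$. Given $X_j\in M_{d(s_j)}$, choose $g_j$ as above and set $G_{j+1}=(I+\Delta g_j)G_j$. Let $X_{j+1}$ be the orthogonal projection of $(I+\Delta g_j)X_j(I+\Delta g_j)^T$ onto $M_{d(s_{j+1})}$.

The maps $\mathcal A(s)$ have uniformly bounded right inverses. Taylor's formula and (6) therefore give

$$X_{j+1}=(I+\Delta g_j)X_j(I+\Delta g_j)^T+O\big(\Delta^2(1+\|X_j\|)\big).$$

By the discrete Gronwall inequality, the $X_j$ are bounded independently of $j$ and $J$, and

$$X_J=G_JX_0G_J^T+O(1/J),\qquad\|G_J-I\|\le e^{\kappa t}-1.$$

By (6), the numbers $o_j=A_0(s_j)\bullet X_j$ satisfy $|o_{j+1}-o_j|\le\kappa|\Delta|(1+|o_j|)+O(\Delta^2)$. Hence

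$$|o_J-o_0|\le(e^{\kappa t}-1)(1+|o_0|)+O(1/J).$$

The constants in the terms $O(1/J)$ may depend on $X_0$, but these terms vanish as $J\to\infty$. Let $G$ be a limit point of $G_J$. Then $GX_0G^T$ is positive semidefinite and lies in $M_{d(t)}$. The two required bounds hold with $\rho=e^{\kappa t}-1$, which does not depend on $X_0$.

Starting at $s_0=t$ with $\Delta=-t/J$ gives the opposite direction. Finally, $\rho=O(t^p)=O(\|d(t)-d\|)$. □

*Proof of Theorem 3.6.* We work in a ball around $d$ on which $A_1,\dots,A_m$ stay linearly independent. Let $\Sigma$ be the set of pairs $(d',\lambda)$ such that $\lambda>0$, $\nu(d')\le\nu(d)$, and $d,d'$ are not $(\|d'-d\|/\lambda)$-close. This set is semialgebraic by Lemmas 2.3 and 3.7.

If assertion 1 fails, then $(d,0)$ lies in the closure of $\Sigma$. Lemma 2.3 gives an analytic curve $(d(t),\lambda(t))$ that starts at $(d,0)$ and lies in $\Sigma$ for $t>0$. The curve $d(t)$ is nonconstant, because $d$ is $0$-close to itself. Lemmas 3.9 and 3.10 give a contradiction as soon as $1/\lambda(t)\ge c'$. This proves assertion 1.

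Shrink $\delta$ so that $\rho=c\varepsilon\le1/2$. By assertion 1, the two problems are both infeasible, both unbounded, or both of finite value. In the last case, minimizing sequences give

$$|v(d')-v(d)|\le\rho\big(1+\max\{|v(d)|,|v(d')|\}\big).$$

Hence $|v(d')-v(d)|\le2\rho(1+|v(d)|)$. Enlarging $c$ proves assertion 2.

For assertion 3, choose $\bar X\in M_d$ and a basis $B_1,\dots,B_{N-m}$ of $\ker\mathcal A$, both depending smoothly on the data near $d$. Put

$$d^\sharp=\big(\bar X,B_1,\dots,B_{N-m},(B_i\bullet A_0)_i\big).$$

The optimal value of (P) is $A_0\bullet\bar X-v(d^\sharp)$. Passing from $d$ to $d^\sharp$ exchanges the affine spaces in which $X$ and $Z$ vary. On the product of these spaces,

$$\operatorname{tr}(XZ)=A_0\bullet X+\bar X\bullet Z-A_0\bullet\bar X,$$

so the span of $\Gamma$ is unchanged. Thus $\nu(d^\sharp)=\nu(d)$, and likewise for $d'$. Assertion 2 for $d^\sharp$ now gives assertion 3. □

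## 4. Behavior of minimal faces and of the asymptotic rank

We first show that the inequality for $\nu$ forces the assumptions of [14] on the perturbed problems.

**Proposition 4.1.** *Let (D) be feasible, let $A_1,\dots,A_m$ be linearly independent, and let $\nu(d(t))\le\nu(d)$ for small $t$. Then Condition 1 holds, with $\|R(t)-R(0)\|=O(\varepsilon(t))$.*

*Proof.* By Theorem 3.6, $(D_t)$ is feasible for small $t$. The matrices $G$ in that theorem are invertible, so the maximal rank of a feasible matrix is the same for (D) and $(D_t)$.

Let $F(R)$ be the minimal face of (D), and let $G=G(t)$ be the matrix assigned to a fixed feasible matrix of maximal rank. By (F1), the minimal face of $(D_t)$ has the frame

$$R(t)=GR\,(R^TG^TGR)^{-1/2}=R+O(\varepsilon(t)).$$

The feasible set of $(D_t)$ has dimension $r(r+1)/2-m(t)$, where $m(t)$ is the dimension in item 3 of Condition 1. Affinely independent feasible points of (D) are mapped to nearby, hence affinely independent, feasible points of $(D_t)$. So $m(t)\le m(0)$ for small $t$. The reverse inequality is the lower semicontinuity of rank. □

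The inequality for $\nu$ holds at almost every member of a structured family, even if all members are singular.

**Proposition 4.2.** *Let $d(z)$ be real analytic on an open subset of $\mathbb R^q$, with $A_1(z),\dots,A_m(z)$ linearly independent. For almost every $z_0$, we have $\nu(d(z))\le\nu(d(z_0))$ for all $z$ near $z_0$.*

*Proof.* Cover the parameter set by countably many open balls, on each of which the same entries of $X$ serve as coordinates on $M_{d(z)}$. On such a ball, $\dim\mathcal W^j_{d(z)}$ is the rank of an analytic matrix, so it is maximal outside a null set. Remove these null sets for all $j$ and all balls. □

*Example 4.3.* By Theorem 3.6, a jump of the optimal value must be accompanied by an increase of $\nu$. We verify this for

$$\inf\{X_{22}:X_{11}=0,\ 2X_{12}+tX_{22}=t,\ X\in\mathbb S^2_+\}.$$

Here $v(0)=0$, and $v(t)=1$ for $t>0$. At $t=0$, with the coordinate $x=X_{22}$, the span of $\Gamma$ has the basis $1,x,xy_2$. For $t>0$, with the coordinate $x=X_{12}$, it has the basis $1,x,y_2,xy_1,xy_2$.

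In both cases $\mathcal W_{d(t)}$ is spanned by monomials. By Kouchnirenko's theorem [9], $\nu$ is $3!$ times the volume of the convex hull of their exponents. The volumes are $5/2$ and $23/6$, so $\nu$ jumps from $15$ to $23$.

## 5. Conclusions

The continuity theorem of Sekiguchi and Waki extends to SDPs of finite value with no strictly feasible point on either side, provided a second rank condition holds. The optimal Hölder exponent in this class is $2^{-\sigma_1-\sigma_2}$. For linearly independent constraints, a small perturbation that does not increase the asymptotic rank preserves feasibility, and changes the minimal face and the finite optimal values by at most a constant times its size.

Both criteria are sufficient conditions, and we do not claim that they are necessary. They do not cover perturbations that change the dimension of the minimal face. We also give no efficient method for computing $\nu$. It would be useful to express $\nu$ through the structure of particular applications, such as the invariant zeros of a plant in $H_\infty$ control.

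## References

[1] J. Bochnak, M. Coste and M.-F. Roy, "Real Algebraic Geometry", Springer, 1998.

[2] J. F. Bonnans and A. Shapiro, "Perturbation Analysis of Optimization Problems", Springer, 2000.

[3] J. M. Borwein and H. Wolkowicz, "Facial reduction for a cone-convex programming problem", J. Aust. Math. Soc., 30, 369–380, 1981.

[4] Y. L. Cheung and H. Wolkowicz, "Sensitivity analysis of semidefinite programs without strong duality", University of Waterloo, 2014.

[5] D. Drusvyatskiy and H. Wolkowicz, "The many faces of degeneracy in conic optimization", arXiv:1706.03705.

[6] T. Gaffney and R. Gassler, "Segre numbers and hypersurface singularities", J. Algebraic Geom., 8, 695–736, 1999.

[7] Y. Jiang, K. Kohn and R. Winter, "Linear spaces of symmetric matrices with non-maximal maximum likelihood degree", arXiv:2012.00145.

[8] K. Kaveh and A. G. Khovanskii, "Newton–Okounkov bodies, semigroups of integral points, graded algebras and intersection theory", Ann. of Math., 176, 925–978, 2012.

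[9] A. G. Kouchnirenko, "Polyèdres de Newton et nombres de Milnor", Invent. Math., 32, 1–31, 1976.

[10] B. F. Lourenço, M. Muramatsu and T. Tsuchiya, "Solving SDP completely with an interior point oracle", arXiv:1507.08065, version of November 2015.

[11] H. Matsumura, "Commutative Ring Theory", Cambridge University Press, 1986.

[12] J. Nie, K. Ranestad and B. Sturmfels, "The algebraic degree of semidefinite programming", Math. Program., 122, 379–405, 2010.

[13] A. Rangachev, "Local volumes, equisingularity, and generalized smoothability", arXiv:2105.08749.

[14] Y. Sekiguchi and H. Waki, "Perturbation analysis of singular semidefinite program and its application to a control problem", arXiv:1607.05568, 2016. Theorem 3.9 is Theorem 3.1 in the revision of 2018.

[15] J. F. Sturm, "Error bounds for linear matrix inequalities", SIAM J. Optim., 10, 1228–1248, 2000.

[16] B. Teissier, "Cycles évanescents, sections planes et conditions de Whitney", Astérisque, 7–8, 285–362, 1973.

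[17] T. Tsuchiya, B. F. Lourenço, M. Muramatsu and T. Okuno, "A limiting analysis on regularization of singular SDP and its implication to infeasible interior-point algorithms", Math. Program., 200, 531–568, 2023.

[18] P.-Å. Wedin, "Perturbation theory for pseudo-inverses", BIT, 13, 217–232, 1973.

## A. Proof of Theorem 3.4

We use two copies of the chain of equations from Sturm's example [15], and add an equation that confines each chain to one ray.

For $k\ge1$, index the rows of $\mathbb S^{k+2}$ by $0,1,\dots,k,*$. For $\theta\ge0$ put

$$u_k(\theta)=(1,\theta,\theta^2,\theta^4,\dots,\theta^{2^{k-1}},0)^T.$$

**Lemma A.1.** *Let $X\succeq0$ satisfy $X_{ii}=X_{0,i+1}$ for $1\le i<k$, $X_{kk}\le\theta^{2^k}X_{00}$ and $X_{**}=0$. If $\theta=0$ or $X_{01}=\theta X_{00}$, then $X=X_{00}\,u_k(\theta)u_k(\theta)^T$.*

*Proof.* If $\theta X_{00}=0$, then the rows $k,k-1,\dots,1$ vanish in turn, and the claim follows. Otherwise scale so that $X_{00}=1$. Starting from $X_{01}=\theta$, the inequalities $X_{ii}\ge X_{0i}^2$ give $X_{kk}\ge\theta^{2^k}$. So they are all equalities. The Schur complement of $X_{00}$ is then positive semidefinite with zero diagonal, and hence vanishes. □

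**The construction for $k,\ell\ge1$.** Put

$$\theta=t^{2^{-k}},\qquad\varphi=\theta^{2^{-\ell}},\qquad u=u_k(\theta),\qquad w=u_\ell(\varphi).$$

Let $E_{ij}$ denote the matrix units, and let $Y^\circ=I+\frac12(E_{01}+E_{10})\in\mathbb S^{\ell+2}$. This matrix is positive definite. Define

$$\mathcal L(t)=\{L\in\mathbb S^{\ell+2}:L_{00}=L_{\ell\ell}=L_{**}=0,\ L_{ii}=L_{0,i+1}\ (1\le i<\ell),\ L_{*0}=-tL_{01}\}.$$

The off-diagonal entries other than $L_{*0}$ are free coordinates on $\mathcal L(t)$. They give a basis $L_j(t)$ that is affine in $t$.

The variable of $(D_t)$ is a positive semidefinite matrix with diagonal blocks $X\in\mathbb S^{k+2}$ and $Y\in\mathbb S^{\ell+2}$. No equation involves its off-diagonal block. We minimize $X_{01}+Y_{00}+2t\varphi Y_{*0}$ subject to

$$X_{ii}=X_{0,i+1}\ (1\le i<k),\quad X_{kk}=tX_{00},\quad X_{**}=0,\quad X_{*0}+t(X_{01}-\theta X_{00})=0,\tag{7}$$

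$$X_{00}-Y_{\ell\ell}=0,\qquad L_j(t)\bullet Y=L_j(t)\bullet Y^\circ\quad\text{for all }j.\tag{8}$$

The constraint matrices are linearly independent at $t=0$, and $\varepsilon(t)=\Theta(t)$.

**Condition 1.** Positive semidefiniteness and $X_{**}=0$ give $X_{*0}=0$. By Lemma A.1, (7) then forces $X=X_{00}uu^T$ for every $t\ge0$. The matrix $\operatorname{diag}(uu^T,Y^\circ)$ is feasible. So the minimal face has the frame $R(t)=\operatorname{diag}(u/\|u\|,I)$, which is continuous in $t$. On this face the equations (7) vanish identically, and the equations (8) are linearly independent. Thus Condition 1 holds.

**Condition 2.** Let $y_0$ be the multiplier of the first equation in (8). The space $\mathcal S(t)$ consists of the matrices $\operatorname{diag}(z,S)$ with

$$z=\frac{\theta-y_0}{\|u\|^2},\qquad S=E_{00}+t\varphi(E_{*0}+E_{0*})+y_0E_{\ell\ell}-L,\qquad L\in\mathcal L(t).$$

The corresponding primal objective value is $L\bullet Y^\circ$. Here $S_{00}=1$, $S_{**}=0$, $S_{ii}=S_{0,i+1}$ for $1\le i<\ell$, and $S_{*0}+tS_{01}=t\varphi$.

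Suppose that $\operatorname{diag}(z,S)\succeq0$. Then $S_{\ell\ell}=y_0\le\theta=\varphi^{2^\ell}$. Also $S_{*0}=0$, so $S_{01}=\varphi$ when $t>0$. Lemma A.1 gives $S=ww^T$ and $y_0=\theta$. Conversely, this choice lies in $\mathcal S(t)$. Hence

$$\mathcal S(t)\cap\mathbb S^{\ell+3}_+=\{\operatorname{diag}(0,ww^T)\}\qquad(t\ge0).$$

The rank condition holds with the frame $(0,w^T)^T/\|w\|$, because $S_{00}=1$ makes the restricted affine space a single point. By (F4),

$$v(t)=1+\theta-ww^T\bullet Y^\circ=1+\theta-\|w\|^2-\varphi=-\varphi+O(\varphi^2).$$

In particular $v(0)=0$, and Condition 2 holds.

**The singularity degrees.** At $t=0$, the linear forms $X_{kk}+X_{**}$ and then $X_{ii}-X_{0,i+1}$, for $i=k-1,\dots,1$, reduce (D) to its minimal face. So $\sigma_1\le k$. Likewise $z+S_{\ell\ell}+S_{**}$ and then $S_{ii}-S_{0,i+1}$, for $i=\ell-1,\dots,1$, show that $\sigma_2\le\ell$. Since $\varphi=t^{2^{-k-\ell}}$, Theorem 3.2 forces $\sigma_1+\sigma_2\ge k+\ell$. Therefore $\sigma_1=k$ and $\sigma_2=\ell$.

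**The remaining cases.** The same verifications apply to the following simpler problems.

- For $k\ge1$ and $\ell=0$, minimize $X_{01}$ subject to (7) and $X_{00}=1$. The only feasible point is $uu^T$, so $v(t)=\theta$. Since the feasible set is nonempty and bounded, $\ker\mathcal A\cap\mathbb S^{k+2}_+=\{0\}$. Hence $\operatorname{Im}\mathcal A^*$ contains a positive definite matrix, and (P) is strictly feasible.
- For $k=0$ and $\ell\ge1$, delete $X$ and the equations involving it, and replace $X_{01}$ in the objective by $tY_{\ell\ell}$. With $\theta=t$ we again get $v(t)=-\varphi+O(\varphi^2)$.
- For $k=\ell=0$, minimize $X\in\mathbb S^1_+$ subject to $X=1+t$. □
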